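# An Elementary Convergence Proof of the Adaptive Iteratively Reweighted ℓ₁ Algorithm for Elastic ℓ_q Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ye proved that the adaptive iteratively reweighted ℓ₁ algorithm (A-IRL1 algorithm) converges to a critical point of the smoothed elastic ℓ_q problem, provided that $q\in(0,1)$ is rational, both regularization parameters are positive, and the smoothing parameter has a positive limit. We give a short, self-contained proof of this theorem. One identity from linear algebra replaces the root-counting theorem for polynomial systems, and no Kurdyka–Łojasiewicz inequality is used. Under the same conditions on the parameters, this identity and the Arzelà–Ascoli theorem also cover irrational $q\in(0,1)$.

## Keywords

Compressed Sensing, Elastic ℓ_q Minimization, Iteratively Reweighted Algorithm, Convergence, Critical Point

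## 1. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from measurements $b=Ax$, where $A\in\mathbb R^{m\times N}$ [1]. A common approach is to penalize the least squares error by $\|x\|_q^q=\sum_i|x_i|^q$ with $0<q<1$. Adding a quadratic penalty, as in the elastic net [2], and a smoothing parameter $\varepsilon>0$ leads to the problem

$$\min_{x\in\mathbb R^N}\ L(x,\varepsilon)=f(x)+\lambda_1\sum_{i=1}^N(|x_i|+\varepsilon)^q,\qquad f(x)=\tfrac12\|Ax-b\|_2^2+\lambda_2\|x\|_2^2, \tag{1}$$

where $\lambda_1,\lambda_2>0$. Iteratively reweighted ℓ₁ methods [3] treat such problems through a sequence of convex ones. The A-IRL1 algorithm of Zhang and Ye [4] also adapts the smoothing parameter $\varepsilon_k$, following [5].

For methods of this kind, a descent argument shows that accumulation points are critical [6] [7]. Convergence of the whole sequence is harder. Zhang and Ye [4, Theorem 1] proved it for rational $q$ when $\varepsilon_k\to\varepsilon_*>0$. They convert the critical point equations into a polynomial system, examine its terms of highest degree, and invoke the root-counting theorem of Garcia and Li [8]. Another route uses the Kurdyka–Łojasiewicz (KL) inequality [9]. It has been applied to a proximal reweighted ℓ₁ method in [10], and to a proximal gradient method with any real $q\in(0,1)$ in [11]. That route needs a relative error estimate and a finite length argument, in addition to the inequality itself. On both routes, the main difficulty lies in an imported theorem of algebraic or analytic geometry.

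In this paper, we prove the theorem of Zhang and Ye without such a theorem. On each sign pattern, a critical point gives a positive solution of $Hy+y^{q-1}=d$, with $H$ positive definite. We observe that, on the solution set, the span of the monomials with exponents in $[-1,1]$ is closed under multiplication by each coordinate. For rational $q$, finitely many monomials suffice, so every coordinate is a root of a fixed nonzero polynomial. A separate compactness argument treats irrational $q$. Both results assume $\lambda_1,\lambda_2>0$ and $\varepsilon_*>0$.

The overall plan of descent, finiteness and convergence is that of [4]. The descent estimate is standard, and the last step goes back to Ostrowski [12]. Our contribution is the proof of finiteness, which draws on several classical ideas. Deducing finiteness from a finite-dimensional space of polynomial functions is a textbook device [13]. Our exchange of variables is modeled on the argument of Kind and Kleinschmidt for face rings [14]. For irrational $q$, we use Riesz's argument for compact operators [15], in the spirit of the Cartan–Serre finiteness proof [16]. No result of these works is assumed below.

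Section 2 recalls the algorithm. Section 3 proves the convergence theorem for rational $q$ and then extends it to real $q$. Section 4 concludes the paper.

## 2. The A-IRL1 Algorithm for Elastic ℓ_q Regularization

Let $r(x)_j$ denote the $j$th largest of the numbers $|x_1|,\dots,|x_N|$. The algorithm of [4] is as follows.

**Algorithm 1.** Fix $\lambda_1,\lambda_2>0$, $q,\alpha\in(0,1)$ and a sparsity level $s<N$. Take $x^0$ with $Ax^0=b$, and $\varepsilon_0=1$. For $k=0,1,2,\dots$, compute

$$w_i^k=q\,(|x_i^k|+\varepsilon_k)^{q-1},\qquad i=1,\dots,N,$$

$$x^{k+1}=\arg\min_x\Big\{L_k(x)=f(x)+\lambda_1\sum_{i=1}^Nw_i^k|x_i|\Big\}, \tag{2}$$

$$\varepsilon_{k+1}=\min\{\varepsilon_k,\ \alpha\, r(x^{k+1})_{s+1}\}.$$

Stop if $\varepsilon_{k+1}=0$.

We consider the case $\varepsilon_k\downarrow\varepsilon_*>0$, in which the iteration does not stop. As in [4, Equation (18)], we call $x$ a *critical point* of problem (1) with $\varepsilon=\varepsilon_*$ if

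$$-\nabla_if(x)\in\lambda_1q\,(|x_i|+\varepsilon_*)^{q-1}\,\partial|x_i|,\qquad i=1,\dots,N. \tag{3}$$

Here $\partial|t|=\{\operatorname{sign}t\}$ for $t\ne0$, and $\partial|0|=[-1,1]$. Note that $\nabla f(x)=Mx-A^{\mathrm T}b$, where $M=A^{\mathrm T}A+2\lambda_2I$ is positive definite.

## 3. Convergence of Algorithm 1

The proof for rational $q$ uses two lemmas. The first is the usual descent argument.

**Lemma 1.** *Let $q\in(0,1)$, $\lambda_1,\lambda_2>0$ and $\varepsilon_*>0$. Then $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and every accumulation point of $\{x^k\}$ satisfies (3).*

*Proof.* Since $\varepsilon_{k+1}\le\varepsilon_k$ and $t^q$ is increasing and concave,

$$(|x_i^{k+1}|+\varepsilon_{k+1})^q\le(|x_i^k|+\varepsilon_k)^q+w_i^k\big(|x_i^{k+1}|-|x_i^k|\big).$$

Also, $x^{k+1}$ minimizes $L_k$, and $L_k-\lambda_2\|\cdot\|_2^2$ is convex. These facts give, in turn, the two inequalities

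$$L(x^{k+1},\varepsilon_{k+1})-L(x^k,\varepsilon_k)\le L_k(x^{k+1})-L_k(x^k)\le-\lambda_2\|x^{k+1}-x^k\|_2^2 .$$

As $L(x,\varepsilon)\ge\lambda_2\|x\|_2^2$, the sequence is bounded and $\sum_k\|x^{k+1}-x^k\|_2^2<\infty$.

If $x^k\to x$ along a subsequence, then $x^{k+1}\to x$ along it too. The optimality condition for (2) is $-\nabla_if(x^{k+1})\in\lambda_1w_i^k\,\partial|x_i^{k+1}|$. Since $\varepsilon_*>0$ and $\partial|\cdot|$ has a closed graph, passing to the limit gives (3). ∎

The second lemma is the main step. For $y\in(0,\infty)^n$ and $a\in\mathbb R^n$, write $y^a=\prod_iy_i^{a_i}$. For a scalar $\gamma$, write $y^{-\gamma}$ for the vector with entries $y_i^{-\gamma}$. Let $e_1,\dots,e_n$ be the standard basis and let $B=[-1,1]^n$.

**Lemma 2.** *Let $H\in\mathbb R^{n\times n}$ be positive definite, $d\in\mathbb R^n$ and $\gamma\in(0,1)$. If $\gamma$ is rational, then the set*

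$$Y=\{y\in(0,\infty)^n:\ Hy+y^{-\gamma}=d\} \tag{4}$$

*is finite.*

*Proof.* Given $a\in B$, let $T=\{i:a_i>0\}$. Put $t_i=-\gamma$ for $i\in T$ and $t_i=1$ for $i\notin T$, so that $a+t_ie_i\in B$ for every $i$. The equations in (4) indexed by $T$ read

$$H_{TT}\,y_T=d_T-y_T^{-\gamma}-H_{TT^c}\,y_{T^c},$$

and $H_{TT}$ is invertible. Hence, on $Y$, each $y_j$ is an affine function of $y_1^{t_1},\dots,y_n^{t_n}$; for $j\notin T$ this is trivial. Multiplying by $y^a$, we obtain

$$y_j\,y^a=c_0\,y^a+\sum_{i=1}^nc_i\,y^{a+t_ie_i}\qquad\text{for all }y\in Y, \tag{5}$$

where the coefficients depend on $T$ and $j$ but not on $y$.

Choose a positive integer $p$ with $p\gamma\in\mathbb Z$. Let $V$ be the space of functions on $Y$ spanned by the monomials $y^a$ with $a\in B\cap\frac1p\mathbb Z^n$. It is finite-dimensional and contains $1$. By (5), it is closed under multiplication by $y_j$. So the functions $1,y_j,y_j^2,\dots$ all lie in $V$ and are linearly dependent. Thus a fixed nonzero polynomial in $y_j$ vanishes on $Y$. Each coordinate therefore takes finitely many values on $Y$. ∎

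We can now prove the theorem of Zhang and Ye.

**Theorem 1.** *Let $q\in(0,1)$ be rational and $\lambda_1,\lambda_2>0$. If $\varepsilon_k\to\varepsilon_*>0$, then the sequence $\{x^k\}$ of Algorithm 1 converges to a critical point of problem (1) with $\varepsilon=\varepsilon_*$.*

*Proof.* Consider the nonzero critical points $x$ with a given support $S$ and given signs $D=\operatorname{diag}(\operatorname{sign}x_i)_{i\in S}$. Each is determined by the positive vector $y=Dx_S+\varepsilon_*\mathbf 1$, where $\mathbf 1$ is the vector of ones. Multiplying the conditions (3) indexed by $S$ by $D/(\lambda_1q)$ gives

$$Hy+y^{-(1-q)}=d,\qquad H=\frac{DM_{SS}D}{\lambda_1q},\qquad d=\varepsilon_*H\mathbf 1+\frac{D(A^{\mathrm T}b)_S}{\lambda_1q}.$$

The matrix $H$ is positive definite, and there are finitely many pairs $(S,D)$. By Lemma 2, there are finitely many critical points.

Suppose that $\liminf_kx_i^k<\limsup_kx_i^k$ for some $i$. Since $x_i^{k+1}-x_i^k\to0$, every number between these two is a subsequential limit of $\{x_i^k\}$. By boundedness, each such number is the $i$th coordinate of an accumulation point of $\{x^k\}$. Lemma 1 then yields infinitely many critical points, a contradiction. Hence $\{x^k\}$ converges, and its limit is critical by Lemma 1. ∎

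This completes the proof of the main theorem of [4]. The rest of this section removes the assumption that $q$ is rational. The derivation of (5) did not use that assumption, and we now read (5) as a statement about functions of the exponent $a$.

**Lemma 3.** *The conclusion of Lemma 2 holds for every real $\gamma\in(0,1)$.*

*Proof.* Let $E$ be the span of the functions $\varphi_y(a)=y^a$ on $\mathbb R^n$, for $y\in Y$. These are distinct exponentials, so they are linearly independent on $B$. In particular, $\|g\|=\max_B|g|$ is a norm on $E$.

The shift $\tau_hg=g(\cdot+h)$ maps $E$ into itself, since $\tau_h\varphi_y=y^h\varphi_y$. By (5) and linearity,

$$g(a+e_j)=c_0\,g(a)+\sum_{i=1}^nc_i\,g(a+t_ie_i)\qquad(g\in E,\ a\in B).$$

Only finitely many coefficients occur as $a$ ranges over $B$, so $\tau_{e_j}$ is bounded on $E$. The $j$th equation in (4) gives $\tau_{-\gamma e_j}=d_jI-\sum_lH_{jl}\tau_{e_l}$ on $E$, so this shift is bounded too. Let $C\ge1$ bound the norms of these $2n$ shifts. Every point of $[-1-\gamma,1+\gamma]^n$ lies in $B+\{-\gamma,0,1\}^n$, and hence

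$$|g|\le C^n\|g\|\quad\text{on }[-1-\gamma,1+\gamma]^n\qquad(g\in E). \tag{6}$$

Let $Gg(a)$ be the mean of $g$ over the cube $a+[-\gamma,\gamma]^n$. Then $G\varphi_y=\kappa_y\varphi_y$, where $\kappa_y$ is the mean of $y^h$ over $h\in[-\gamma,\gamma]^n$. Since $y^h+y^{-h}\ge2$, we have $\kappa_y\ge1$. Moreover, $2\gamma\,\partial_jGg(a)$ is the difference of the means of $g$ over two opposite faces of the cube. So (6) gives

$$|Gg|\le C^n\|g\|,\qquad|\partial_jGg|\le C^n\|g\|/\gamma\qquad\text{on }B. \tag{7}$$

Suppose that $Y$ is infinite. Take distinct functions $\varphi_1,\varphi_2,\dots$ among the $\varphi_y$, with eigenvalues $\kappa_1,\kappa_2,\dots$. Let $E_k$ be the span of the first $k$, with $E_0=\{0\}$. Subtracting from $\varphi_k$ a nearest point of $E_{k-1}$ and normalizing, we get $g_k\in E_k$ with $\|g_k\|=\operatorname{dist}(g_k,E_{k-1})=1$. For $l<k$,

$$Gg_k-Gg_l\in\kappa_kg_k+E_{k-1},\qquad\text{so}\qquad\|Gg_k-Gg_l\|\ge\kappa_k\ge1 .$$

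But by (7) and the Arzelà–Ascoli theorem, $\{Gg_k\}$ has a subsequence converging uniformly on $B$. This contradiction shows that $Y$ is finite. ∎

**Theorem 2.** *Let $q\in(0,1)$ be any real number and $\lambda_1,\lambda_2>0$. If $\varepsilon_k\to\varepsilon_*>0$, then problem (1) with $\varepsilon=\varepsilon_*$ has finitely many critical points, and the sequence $\{x^k\}$ of Algorithm 1 converges to one of them.*

*Proof.* Use Lemma 3 in place of Lemma 2 in the proof of Theorem 1. ∎

## 4. Conclusion

For $\lambda_1,\lambda_2>0$ and $\varepsilon_*>0$, we have proved by elementary means that the A-IRL1 algorithm converges to a critical point of the smoothed elastic ℓ_q problem. For rational $q\in(0,1)$, which is the theorem of [4], the proof needs only the descent estimate, the identity (5) and linear dependence in a finite-dimensional space. For irrational $q\in(0,1)$, compactness takes the place of finite dimension. The argument gives no convergence rate, and it does not address the case $\varepsilon_*=0$ or the separate error bound in [4].
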